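# A Scaling Law for Growing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Model upscaling trains a narrow network, widens it, and continues training. Existing theory gives the infinite-width limit of this procedure for one growth factor at a time. It does not say what the added width contributes, or how different growth factors are related. We answer both questions for $\mu$P networks whose weight matrices are widened block-diagonally. If training passes through widths $n_0\le\dots\le n_m$, the expected loss has an asymptotic power series in $1/n_0,\dots,1/n_m$ whose coefficients do not depend on the widths. The growth factors may be any powers of two that are polynomially large in $n_0$. For SGD the error bounds do not depend on the amount of data, and with clipping they depend on the number of steps only through the summed learning rates.

As a consequence, hyperparameters transfer across growth factors, and $m+2$ small schedules determine the first-order effect of every schedule. We also show that merging independent networks of width $n\gg\sqrt N$ reproduces a width-$N$ network trained from scratch, down to its seed-to-seed fluctuations. Finally, we construct symmetry-breaking noise that preserves the infinite-width limit of ordinary training.

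## 1 Introduction

Growing a model during training saves compute, because the early steps are taken at a small width. It also introduces new decisions: how much to grow, how much noise to inject, and how to train afterwards. These decisions are only affordable if they can be made on small models.

Ma et al. (2026a) developed a theory of upscaling under the maximal update parametrization ($\mu$P). They duplicate each neuron $k$ times, add noise, and derive the limit as the base width tends to infinity with $k$ fixed. This limit depends on $k$, so their method tunes a small system with the same growth factor as the target. They list the growth factor and the base width among the choices that their framework cannot transfer (their Section 5). They expect added width to reduce finite-width error, but do not prove it (Appendix E.3). They also find that their noise changes the limit in a way that no choice of hyperparameters undoes (Appendix E.4).

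> We show that block-diagonal widening separates the effect of noise from the effect of width. For training that passes through widths $n_0,\dots,n_m$,
> $$\mathbb E[\text{loss}]=\mathcal L_\infty+\frac{B_0}{n_0}+\dots+\frac{B_m}{n_m}+O(n_0^{-2}),$$
> where $\mathcal L_\infty,B_0,\dots,B_m$ are the same for all growth factors.

The **first contribution** (Section 2) is this law, to all orders, together with a matching law for the variance. Two things have to be proved. The coefficients must be independent of the schedule, which fails for the usual duplication already at order zero. The remainder must also stay small for unbounded growth factors, where the network is no longer a Tensor Program of fixed size.

The **second contribution** (Section 3.1) is transfer across growth factors. Learning rates and noise levels can be tuned on a small model that never grows, and the widths of the stages can be chosen from small runs.

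The **third contribution** (Sections 3.2 and 3.3) is a pair of upscaling methods that keep the limit of ordinary training and whose gain from width we compute. One of them matches the fluctuations of a from-scratch network of width $N$ while spending $N^{3/2+\varepsilon}$ operations per sample, in place of $N^2$, until the moment of growth.

Appendix A discusses related work. Appendices B and C prove the main theorem.

**Notation.** We write $\odot$ and $\otimes$ for the entrywise and Kronecker products, and $\langle x\rangle$ for the mean of the entries of $x$. A *schedule* is a tuple $\mathbf n=(n_0,\dots,n_m)$ whose growth factors $k_j=n_j/n_{j-1}$ lie in $\{1,2,4,\dots\}$. We put $k_0=n_0$, $N=n_m$ and $\mathbf n^{-\alpha}=\prod_j n_j^{-\alpha_j}$. The value of a constant $C$ may change from line to line.

## 2 Training through several widths

### 2.1 Warm-up: the choice of widening

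Let $P$ be a doubly stochastic $k\times k$ matrix. Replace each matrix-like weight $W$ by $W\otimes P$ and each vector-like weight $w$ by $w\otimes\mathbf 1_k$. This duplicates all forward and backward signals, so it preserves the function. Ma et al. (2026a) use $P=k^{-1}\mathbf 1\mathbf 1^\top$. The choice $P=I_k$ is called *parallel widening* in Ma et al. (2026b). Once noise is added, the choice matters.

**Proposition 2.1.** *Consider the network $f=\langle a\odot Wu\rangle$ with $a=0$, $u_i\sim\mathcal N(0,1)$, $W_{ij}\sim\mathcal N(0,1/n)$, and loss $\frac12(f-1)^2$. Widen it using $P$, add $\mathcal N(0,\sigma^2)$ noise to the input weights, and take one $\mu$P gradient step with base rate $\gamma$. As $n\to\infty$, the loss converges in probability to*
$$\tfrac12\big(1-\gamma(1+\sigma^2\|P\|_F^2/k)\big)^2 .$$
*For $\sigma>0$, the optimal $\gamma$ agrees with that for $k=1$ if and only if $P$ is a permutation matrix.*

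*Proof.* The hidden vector is $h=Wu\otimes\mathbf 1+\sigma(W\otimes P)g$, with $g$ standard Gaussian. Hence $\langle h\odot h\rangle\to1+\sigma^2\|P\|_F^2/k$. The step changes only $a$, and sets it to $\gamma h$. Finally, $\|P\|_F^2\le\sum_{i,j}P_{ij}=k$, with equality exactly when all entries are $0$ or $1$. ∎

Up to permutation, parallel widening is thus the only rule in this family for which the limit can be independent of $k$.

### 2.2 Growth algorithm

**Meta-algorithm 1.** Initialize with Gaussian weights and train at width $n_0$ under $\mu$P. Then, for $j=1,\dots,m$:

1. Replace matrix-like weights $W$ by $W\otimes I_{k_j}$ and vector-like weights $w$ by $w\otimes\mathbf 1_{k_j}$.
2. Duplicate and rescale the optimizer state as in Ma et al. (2026a).
3. Multiply the weights by $s_j$ and add $\sigma_j$ times a fresh $\mu$P initialization of width $n_j$.
4. Train all weights, including the off-diagonal blocks, at width $n_j$ under $\mu$P.

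The *recipe* consists of everything except the widths: the minibatches, the stage lengths, the base optimizer constants, and $s_j,\sigma_j$, which may vary by layer.

We also consider a *merging* variant with $m=1$. Stage 0 trains $k_1$ independently initialized networks on the same minibatches. Their matrices are then placed on the block diagonal, their vectors are concatenated, and their scalar parameters are averaged. Momentum buffers are treated in the same way, and Step 3 is omitted.

**Assumption 2.2.** The architecture is fixed and processes samples separately. It is built from matrix–vector products, averages along the width, and entrywise nonlinearities. The nonlinearities and the loss are smooth, with polynomially bounded derivatives. Inputs lie in the unit ball, labels and hyperparameters are bounded, and momentum is bounded away from $1$. For some $T$, one of the following holds.

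- **(a)** The optimizer is SGD, possibly with momentum and weight decay, and takes at most $T$ steps.
- **(b)** The optimizer is as in (a) and takes any number of steps, with $\sum_t\gamma_t\le T$. Both passes are smoothly clipped. That is, all entrywise operations, including products, are bounded with bounded derivatives, and weight matrices multiply only outputs of such operations.
- **(c)** The optimizer is Adam or AdamW with denominator $\sqrt{v+\epsilon^2}$ for a fixed base constant $\epsilon>0$. The number of steps, the batch size and the input dimension are at most $T$.

Merging is considered under (a) or (b).

### 2.3 The growth law

Let $f$ be a prediction of the final network, or its average loss on a finite set. Randomness drawn in stage $j$ is said to have *level* $j$. In the merging variant nothing is copied, and we assign all randomness to level $m$. Let $\mathcal F_j$ be generated by the levels up to $j$, with $\mathcal F_{-1}$ trivial.

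**Theorem 2.3 (Growth law).** *Under Assumption 2.2 there are numbers $b_\alpha$ and $V_j\ge0$, independent of the schedule, with the following properties. Fix $q$ and $D$, and let $\mathbf n$ be any schedule with $N\le n_0^D$.*

*(i) The mean satisfies*
$$\Big|\mathbb Ef-\sum_{|\alpha|\le q}b_\alpha\mathbf n^{-\alpha}\Big|\le Cn_0^{-q-1}.$$
*Each moment $\mathbb Ef^p$ has an expansion of the same kind.*

*(ii) The contribution of level $j$ to $\operatorname{Var}f$ is*
$$\mathbb E\big(\mathbb E[f|\mathcal F_j]-\mathbb E[f|\mathcal F_{j-1}]\big)^2=\frac{V_j+O(1/n_0)}{n_j}.$$

*(iii) If all randomness has level $m$, then $\|f-\mathbb Ef\|_{L^p}\le C_{p,\varepsilon}N^{\varepsilon-1/2}$ for all $p<\infty$ and $\varepsilon>0$.*

*The constants, and bounds on the coefficients, depend only on $q,D,m$, the architecture, and the bounds in Assumption 2.2.*

In cases (a) and (b), the constants do not depend on batch size, dataset size or input dimension. The number of training samples may therefore far exceed the width. We write $f_\infty$ for the constant term in (i), and $B_j$ for the coefficient of $1/n_j$.

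## 3 Consequences for upscaling

Throughout this section, schedules satisfy $N\le n_0^D$ for a fixed $D$.

### 3.1 Transfer of hyperparameters and schedules

Let $\mathcal L_{\mathbf n}(h)$ be the expected loss of recipe $h$, where $h$ ranges over a set that satisfies Assumption 2.2 uniformly. Fix a proxy width $n'$. For $0\le j\le m+1$, let $\mathbf p^j$ be the schedule whose first $j$ widths are $n'$ and whose other widths are $2n'$.

**Corollary 3.1.** *(i) Let $\hat h$ be optimal for the constant schedule $(n',\dots,n')$. For every schedule with $n_0\ge n'$,*
$$\mathcal L_{\mathbf n}(\hat h)\le\inf_h\mathcal L_{\mathbf n}(h)+C/n'.$$

*(ii) Fix a recipe and put $\hat B_j=2n'(\mathcal L_{\mathbf p^{j+1}}-\mathcal L_{\mathbf p^j})$. In any finite set of schedules with $n_0\ge n\ge n'$, a minimizer of $\sum_j\hat B_j/n_j$ has expected loss within $C/(nn')$ of the best.*

*Proof.* In (i), both losses are within $C/n'$ of $\mathcal L_\infty(h)$, uniformly in $h$. In (ii), Theorem 2.3 with $q=1$ gives $\hat B_j=B_j+O(1/n')$. Hence $\mathcal L_{\mathbf n}=\mathcal L_\infty+\sum_j\hat B_j/n_j+O(1/(nn'))$. ∎

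The proxy in (i) applies the noise of Step 3 but is never widened. One sweep therefore serves all growth factors.

For a single growth step, the law gives
$$\mathcal L_{(n,n)}-\mathcal L_{(n,kn)}=(1-1/k)\,B_1/n+O(n^{-2}).$$
To first order, doubling already has half the effect of unlimited growth.

If stage $j$ processes $T_j$ samples and all $B_j$ are positive, then minimizing $\sum_jB_j/n_j$ at fixed cost $\sum_jT_jn_j^2$ gives $n_j\propto(B_j/T_j)^{1/3}$, before rounding and ordering constraints.

### 3.2 Matching a wide network at polynomially lower cost

**Corollary 3.2.** *Merge $N/n$ independent networks of width $n$, at any time during training. If $n/\sqrt N\to\infty$, every moment of $\sqrt N(f-f_\infty)$ has the same limit as for a width-$N$ network trained from scratch with the same recipe. The value $f_\infty$ is also the same. If $B_0\ne0$ and $n=O(\sqrt N)$, the conclusion fails for the first moment.*

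*Proof.* Training from scratch is the schedule $(N,N)$. By Theorem 2.3, the $p$-th central moment has an expansion $\sum b'_\alpha n^{-\alpha_0}N^{-\alpha_1}$ and is $O(N^{\varepsilon-p/2})$.

We claim that $b'_\alpha=0$ whenever $\alpha_1<p/2$. Otherwise, choose a nonzero term with $\alpha_1$ minimal and then $\alpha_0$ minimal. Let $n$ run through powers of two and take $N=n^D$, with $D$ a large integer. The chosen term dominates the expansion and contradicts the bound.

Thus $N^{p/2}$ times the central moment converges to $b'_{(0,p/2)}$, or to $0$ for odd $p$, whatever the schedule. Both assertions now follow from
$$\sqrt N(\mathbb Ef-f_\infty)=\frac{\sqrt N}{n}\big(B_0+O(1/n)\big)+O(N^{-1/2}).\qquad∎$$

Before merging, the hidden matrices cost order $nN$ per sample. Taking $n\approx N^{1/2+\varepsilon}$ gives the saving announced in the introduction.

The case $B_0\ne0$ does occur. Train only $a$ in $f=\langle a\odot u\rangle$ for two steps from $a=0$, with target $1$ and squared loss, and merge at the end. Then $\mathbb Ef=1-(1-\gamma)^2-2\gamma^2/n$.

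### 3.3 Noise that preserves the limit

Suppose now that there is only one base model. Assume (a) or (c), with a fixed recipe and $m=1$.

For each hidden layer, write the trained matrix as $cG+\text{updates}$, where $G$ is the initialization and $c$ accounts for weight decay. Let the columns of $X$ and $Y$ be the vectors multiplied by $G$ and $G^\top$ during stage 0. Let $\Pi_X^\perp$ and $\Pi_Y^\perp$ project away from the columns of $X\otimes\mathbf 1$ and $Y\otimes\mathbf 1$. In place of Step 3, add
$$c\,\Pi_Y^\perp(G'-G\otimes I)\Pi_X^\perp,\tag{1}$$
where $G'$ is a fresh initialization of width $N$.

Let $f_{\rm ord}$ be the result of ordinary training at width $n$. Let $\mathcal G$ be generated by its initial vector-like weights and its stage-0 vectors.

**Corollary 3.3.** *Suppose $X^\top X/n$ and $Y^\top Y/n$ have invertible limits in every layer. Then upscaling with (1) has the same infinite-width limit as ordinary training, and*
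$$\operatorname{Var}f=\operatorname{Var}\mathbb E[f_{\rm ord}|\mathcal G]+\frac nN\,\mathbb E\operatorname{Var}(f_{\rm ord}|\mathcal G)+O(n^{-2}).$$

So the part of the seed variance that is still undetermined at the time of growth is divided by the full growth factor.

*Proof.* The projections are built from averages, products and inverse Gram matrices. Replace inversion by a smooth compactly supported map that agrees with it near the limits. The result is a program in the sense of Appendix B, so Theorem B.2 applies. By part (iii) of that theorem for stage 0, the replacement matters with probability $O(n^{-A})$ for every $A$. Both outputs have moments polynomial in $N$, so their expansions agree.

When $N=n$, adding (1) resamples each $G$ from its conditional law given $\mathcal G$. This is the Gaussian conditioning lemma: given adaptively chosen products $GX$ and $G^\top Y$, the component $\Pi_Y^\perp G\Pi_X^\perp$ is distributed as $\Pi_Y^\perp G'\Pi_X^\perp$, independently across layers (Bayati and Montanari, 2011; Bolthausen, 2014).

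Hence for $N=n$ the output has the law of $f_{\rm ord}$, and the two levels contribute $\operatorname{Var}\mathbb E[f_{\rm ord}|\mathcal G]$ and $\mathbb E\operatorname{Var}(f_{\rm ord}|\mathcal G)$. This identifies $f_\infty,V_0,V_1$, which do not depend on the schedule. ∎

## 4 Conclusions and limitations

Under parallel widening, the recipe determines the infinite-width limit. The widths enter through a power series whose first-order term is additive over stages. This makes the growth factor something that small experiments can predict.

The result has several limits.

- It needs smooth nonlinearities, so it does not cover ReLU.
- Growth factors are powers of two.
- The total learning rate is bounded, and the constants may grow quickly with it. The law describes the variance-limited regime, and not horizons that diverge with the width.
- The signs of the $B_j$ depend on the task, and estimating them requires averaging over seeds.
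- Corollary 3.2 matches fluctuations of size $N^{-1/2}$. It does not match the $1/N$ term of the expected loss.
- Corollary 3.3 needs fewer stage-0 samples than neurons.

We report no experiments.

## A Related work

**Model upscaling.** Copying and perturbing weights goes back to Chen et al. (2016), and Step 3 is the shrink-and-perturb rule of Ash and Adams (2020). Block-diagonal copying appears in Shen et al. (2022) and Ma et al. (2026b). Block-diagonal merging appears in Mazzawi et al. (2023) and Henry et al. (2026). Our contribution is the law that these operations obey. Mallik et al. (2026) fit empirical scaling laws for other growth operators and find small growth factors the most reliable. Rewriting a bounded growth step as a program at the base width, which we call unfolding, is due to Ma et al. (2026a).

**Finite-width corrections.** Yang and Littwin (2023) give limits and rates for Tensor Programs. Quantitative Gaussian limits appear in Agazzi et al. (2026) and arXiv:2612.37191. Wen et al. (2026) prove a central limit theorem that covers polynomial networks trained for a fixed number of steps, and they discuss the limits of the fixed-horizon regime. Expansions in a single inverse width have been studied by Dyer and Gur-Ari (2020), Hanin (2024) at initialization, and Bordelon and Pehlevan (2023) heuristically. These works do not treat networks that grow.

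**Techniques.** We adapt the interpolation of Guerra and Toninelli (2002), and iterate it in the spirit of Parraud (2023). Tree expansions combined with polynomial approximation are familiar from message passing (Bayati et al., 2015).

## B Programs with several widths

### B.1 Definition and formal result

Index $\mathbb R^N$ by $a=(a_0,\dots,a_m)\in\prod_l[k_l]$. We use the following objects, where each source has its own independent standard Gaussian variables $\xi$.

- A *vector source of level $r$* has entries $\xi(a_{\le r})$.
- A *matrix source of range $j$ and level $r\ge j$* has entries $n_j^{-1/2}\xi(a_{\le r},a'_{\le r})\,\mathbb 1\{a_{>j}=a'_{>j}\}$.
- The *average $A_j$*, of range $j$, has entries $n_j^{-1}\mathbb 1\{a_{>j}=a'_{>j}\}$.

Copied matrices have $r=j$, and merged matrices have $r=m$.

**Definition B.1.** A *program* is a finite list of vectors $z_i$, called lines, specified independently of the schedule. An *initial* line is a combination $\sum c_gg$ of vector sources with $\sum c_g^2\le1$. Every other line has the form
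$$z_i=O_i\,\psi_i(u_i).$$
Here $O_i$ is $I$, an average, a matrix source or its transpose. The smooth function $\psi_i$ acts entrywise on a tuple $u_i$ of linear combinations of earlier lines. The output $f$ is the mean of the last line.

Let $w_{ii'}$ be the sum of the absolute coefficients of $z_{i'}$ in $u_i$, and put
$$\kappa(\lambda)=\max_{i_0}\sum_{h\ge0}\ \sum_{i_0>i_1>\dots>i_h}\lambda^h\,w_{i_0i_1}\cdots w_{i_{h-1}i_h}.$$
Some lines may be designated as *clipped*. These read only initial and clipped lines. A family of programs is *bounded* if the following hold with common constants:

1. $m$, the number of matrix sources, the arities of the $\psi_i$, and the number of unclipped lines on any dependency path are at most $C$.
2. $\kappa(\lambda)\le\exp(C\lambda^C)$ for $\lambda\ge1$.
3. $|\partial^\nu\psi_i|\le C_\nu$ on clipped lines, and $|\partial^\nu\psi_i(u)|\le C_\nu(1+|u|)^{C_\nu}$ on the others.

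**Theorem B.2.** *The conclusions of Theorem 2.3 hold for the output of every program, uniformly over bounded families.*

We will often *unfold* a program. If $k_m$ is a fixed number, split every vector according to $a_m$ and every matrix into the corresponding blocks. This gives a program with levels $0,\dots,m-1$. Similarly, splitting $[k_m]$ in half turns a program at top width $2N$ into one at top width $N$. Each line becomes a combination of boundedly many lines, so the new $\kappa(\lambda)$ is at most $\kappa(C\lambda)$. Bounded families stay bounded.

### B.2 Proof of Theorem 2.3 from Theorem B.2

Represent each stage-$j$ vector $x$ by $x\otimes\mathbf 1\in\mathbb R^N$. An update $\delta x^\top/n_j$ made in stage $j$ acts, after all later widenings, as $y\mapsto\delta\odot A_j(x\odot y)$. Under SGD, a hidden matrix at step $t$ therefore acts as
$$W_ty=\sum_jc_{t,j}G_jy-\sum_{s<t}\sum_jc_{t,s,j}\operatorname*{avg}_{\text{batch }s}\ \delta_s\odot A_j(x_s\odot y).$$
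The coefficients do not depend on the schedule. The $c_{t,j}$ are bounded, and $|c_{t,s,j}|\le\bar\gamma_s$ for numbers with $\sum_s\bar\gamma_s\le C$.

The transpose and the remaining parameters have formulas of the same kind. The input layer contributes initial lines because inputs lie in the unit ball. Merging only changes the level of the sources. Training is thus a program, and batch averages have total weight one.

In case (a), dependency paths have bounded length, so the family is bounded.

In case (b), all training lines can be taken clipped, since the displayed products are only evaluated on a bounded range. A path has bounded length within one step, and it moves to an earlier step $s$ with weight at most $C\bar\gamma_s$. The path sums from step $t$ thus satisfy
$$\kappa_t\le(C\lambda)^C\Big(1+\sum_{s<t}\bar\gamma_s\kappa_s\Big).$$
Grönwall's inequality gives condition 2.

In case (c), an update has entries $Q(u_a,v_{a'})/n_j$. Here $u,v$ are tuples of past signals, of bounded length, and $Q$ is smooth with polynomially bounded derivatives. For given $q$ and $D$, the constants in Appendix C use derivative bounds only up to some finite order $R$.

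Divide $Q$ by a large power of $(1+|u|^2)(1+|v|^2)$, so that the Fourier transform of the quotient has a finite moment of order $2R$. Fourier inversion then writes $Q$ as a locally uniform limit of finite sums $\sum_ic_i\phi_i(u)\phi_i'(v)$. These have $\sum|c_i|\le C$, and the derivatives of $\phi_i,\phi'_i$ up to order $R$ obey common polynomial bounds. Each sum gives a program, and Theorem B.2 holds for these programs with common constants. Pass to the limit by dominated convergence, along a subsequence on which the coefficients converge. ∎

## C Proof of Theorem B.2

We first bound moments uniformly in the growth factors. We then show that expectations are nearly polynomial in the inverse of the top width. This reduces the theorem to bounded growth factors, where we identify the coefficients.

All schedules satisfy $N\le n_0^D$. We call a quantity *negligible* if it is $O(N^{-A})$ for every $A$. In Sections C.1–C.3 we allow *extended* bounded families. In these, an unclipped line that reads only initial and clipped lines may satisfy the weaker bound $|\partial^\nu\psi(u)|\le C_\nu e^{C|u|}$.

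### C.1 Trees and observables

An *atom* is an initial line or a vector $\partial^\nu\psi_i(u_i)$. Atoms of clipped lines are *light*, and all others are *heavy*.

A *tree* $\Gamma$ has oriented edges labelled by matrix sources or averages, and vertices that carry lists of atoms. Its value is $N^{-1}$ times the sum, over all assignments of indices to vertices, of the product of the corresponding entries. Its size $|\Gamma|$ counts edges and atoms. Its *order* is the largest of its number of leaves, its number of heavy atoms, and its derivative orders $|\nu|$.

An *observable* is a finite combination $F=\sum c_\Gamma\operatorname{val}(\Gamma)$. A family of observables is *bounded* if the programs form a bounded family, the orders are bounded, and
$$\|F\|_\lambda:=\sum|c_\Gamma|\lambda^{|\Gamma|}\le\exp(C\lambda^C)\qquad(\lambda\ge1).$$
Outputs are bounded observables, and unfolding preserves boundedness.

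Differentiation preserves boundedness too. The variation of a line is
$$\delta z_i=(\delta O_i)\psi_i(u_i)+O_i\big(\nabla\psi_i(u_i)\cdot\delta u_i\big).$$
Iterating this identity writes $\delta F$ as a combination of trees with one *marked* edge or initial atom, which carries the variation. Differentiating an atom attaches one branch, indexed by a dependency path. Each line on the path adds at most one edge and one atom. The order therefore grows by a bounded amount, and the new norm is at most $C\lambda^C\kappa(\lambda^2)\|F\|_{2\lambda}$.

### C.2 Moment bounds

Fix $M\ge3$, and let $\Omega_M$ be the event that all matrix sources have operator norm at most $M$. In this subsection all expectations are conditional on $\Omega_M$.

**Lemma C.1.** *For a bounded family of observables, $\|F\|_{L^p}\le C_{p,\varepsilon}N^\varepsilon$ for all $p<\infty$ and $\varepsilon>0$.*

*Proof.* For a random vector $v$, let $|v|_p=\langle|v|^p\rangle^{1/p}$ and $\|v\|_p=(\mathbb E|v|_p^p)^{1/p}$. Let $\mathsf Dv$ be its Jacobian in the variables $\xi$, with the columns of level $r$ multiplied by $\sqrt{n_r/N}$. Put
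$$[\![v]\!]_p=\big\||v|_\infty+\|\mathsf Dv\|_{\rm op}\big\|_{L^p}.$$
Hölder's inequality gives $[\![u\odot v]\!]_p\le[\![u]\!]_{2p}[\![v]\!]_{2p}$. Let $U_r:\mathbb R^{n_r}\to\mathbb R^N$ be the isometry $x\mapsto\sqrt{n_r/N}\,x\otimes\mathbf 1$.

*Step 1: a Poincaré inequality across levels.* The standard Gaussian measure conditioned on a convex set satisfies
$$\|\phi-\mathbb E\phi\|_{L^p}\le C\sqrt p\,\big\||\nabla\phi|\big\|_{L^p}\qquad(p\ge2).$$
Indeed, this holds for the Gaussian measure (Pisier, 1986), and the conditioned measure is a 1-Lipschitz image of it (Caffarelli, 2000).

Every vector $v$ below is equivariant under permutations of each factor $[k_l]$. Permutations of the factors $l>r$ fix the sources of level at most $r$ and preserve the law of the others. So $\mathbb E[v_a|\mathcal F_r]$ is unchanged if $v_a$ is averaged over $a_{>r}$. Apply the inequality to each martingale increment, using this averaged form and Jensen's inequality. We obtain
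$$\|v\|_p\le\|v\|_2+C\sqrt p\sum_{r=0}^m\Big(\mathbb E\,\frac1{n_r}\sum_{b=1}^{n_r}\|e_b^\top U_r^\top\mathsf Dv\|^p\Big)^{1/p}.\tag2$$

*Step 2: Jacobians.* Let $G$ have range $j$ and level $r$. For a vector $x$, let $s_a^2$ be the mean of $x_{a'}^2$ over all $a'$ that agree with $a$ in coordinates $j+1,\dots,r$. By Cauchy–Schwarz, the adjoint of $\delta\xi\mapsto\sqrt{n_r/N}\,(\delta G)x$ sends $y$ to an array of Euclidean norm at most $\|s\odot y\|$. Hence, for $O=G$ or $G^\top$,
$$\mathsf D(Ox)=O\,\mathsf Dx+\operatorname{diag}(s)J,\qquad\|J\|_{\rm op}\le C,\quad|s|_p\le|x|_p\ \ (2\le p\le\infty).\tag3$$

Initial lines have $\|\mathsf Dz\|_{\rm op}\le1$. Clipped lines satisfy $\|\mathsf Dz_i\|_{\rm op}\le C+C\sum_{i'}w_{ii'}\|\mathsf Dz_{i'}\|_{\rm op}$, so $\|\mathsf Dz_i\|_{\rm op}\le C\kappa(C)$. Light atoms are therefore bounded and have bounded Jacobians. It follows that (3) also holds when $O$ is multiplication by a light atom, and it holds trivially for averages. Call all these operators *letters*. Their norms are at most $C$.

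Let $v_t=O_t\cdots O_1v_0$ for letters $O_i$, and put $w_{t,i}=O_t\cdots O_{i+1}$. By (3),
$$\mathsf Dv_t=w_{t,0}\mathsf Dv_0+\sum_{i=1}^tw_{t,i}\operatorname{diag}(s_i)J_i,\qquad|s_i|_p\le|v_{i-1}|_p.\tag4$$

*Step 3: a rough bound.* Put $L=2+\log N$, and let $P\ge L$. Then $\||x|_\infty\|_{L^P}\le e\|x\|_P$. Take $v_0$ to be a vector source, and bound each row in (2) by the operator norm of (4). Induction on $t$ gives $\|v_t\|_P\le(C\sqrt P)^{t+1}$.

For a product $w$ of $h$ letters, define
$$\omega_a=\frac N{n_r}\|U_r^\top we_a\|^2=\mathbb E_g(w^\top g)_a^2,$$
where $g$ is a fresh vector source of level $r$. Apply the rough bound to $w^\top g$, with $P$ a large multiple of $L$. For each fixed $p$, Markov's inequality gives
$$\mathbb P\big(\max_a\omega_a>(C_pL)^{h+1}\big)\le N^{-p-2}.\tag5$$

*Step 4: an improved bound.* The loss of $\sqrt L$ per letter is too large to sum over long paths. We use (5) to reduce it. Fix $p\ge2$ and put $K=U_r^\top w$. Jensen's inequality gives
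$$\frac1{n_r}\sum_b\Big(\sum_aK_{ba}^2s_a^2\Big)^{p/2}\le\frac{\|w\|_{\rm op}^{p-2}}{n_r}\sum_{a,b}K_{ba}^2|s_a|^p\le\|w\|_{\rm op}^{p-2}\,|s|_p^p\max_a\omega_a.$$

Apply this to each term of (4). On the exceptional event in (5), use $\omega_a\le C^hN$, $|s_i|_p\le C^i\sqrt N|v_0|_\infty$ and Cauchy–Schwarz. Then (2) becomes
$$\|v_t\|_p\le C^{t+1}[\![v_0]\!]_{2p}+\sum_{i=1}^t(CL^{1/p})^{t-i+1}\|v_{i-1}\|_p.$$
By induction, $\|v_t\|_p\le(CL^{1/p})^{t+1}[\![v_0]\!]_{2p}$. Combining this with $|x|_\infty\le N^{1/p}|x|_p$ and (4) yields
$$[\![v_t]\!]_p\le N^{1/p}(C_pL^{1/p})^{t+1}[\![v_0]\!]_{2p}.\tag6$$

*Step 5: trees.* By (2), initial and clipped lines satisfy $\|z\|_p\le C\sqrt p$. So do their combinations with bounded total weight, which therefore have bounded exponential moments. Now induct on the number of unclipped lines along a path, using the chain rule, Hölder's inequality, and (6) with $p$ large. This shows that all lines and heavy atoms satisfy $[\![\cdot]\!]_p\le C_{p,\varepsilon}N^\varepsilon$.

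A tree of bounded order is evaluated by boundedly many entrywise products and boundedly many strings of letters. Hence
$$\|\operatorname{val}(\Gamma)\|_{L^p}\le N^\varepsilon(C_{p,\varepsilon}L^\varepsilon)^{|\Gamma|+1}.$$
The same bound holds for the entries of the vector of any rooted subtree. Summing over trees gives
$$\|F\|_{L^p}\le C_{p,\varepsilon}N^\varepsilon L^\varepsilon\exp(C_{p,\varepsilon}L^{C\varepsilon}).$$
Once $C\varepsilon<1$, this is $O(N^{2\varepsilon})$. ∎

### C.3 Doubling the top width

We return to the unconditioned measure. Let $\Theta=\prod_G\theta(\|G\|_{\rm op})$, where $\theta$ is Lipschitz with values in $[0,1]$, equals $1$ on $[0,3]$, and vanishes beyond $4$. Put $e_F=\mathbb E[\Theta F]$.

The standard Gaussian norm bound gives $\mathbb P(\Omega_3^c)\le CNe^{-n_0/2}$. By Lemma C.1 and Hölder's inequality, terms containing a derivative of $\Theta$ are negligible. So is the effect of exchanging $\Theta$ for another cutoff that bounds the matrices involved and equals $1$ outside an equally unlikely event.

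For a program that is not extended, the output has unconditioned moments polynomial in $N$. Hence $e_f-\mathbb Ef$ is negligible.

Fix $n_0,\dots,n_{m-1}$ and write $e_F(N)$ as a function of the top width.

**Lemma C.2.** *For a bounded family of observables $F$, there is a bounded family $F_{t,\rho}$, independent of the schedule, such that up to a negligible error*
$$e_F(N)-e_F(2N)=\frac1N\int_0^1\!\!\int_0^1e_{F_{t,\rho}}(N)\,d\rho\,dt.$$

*Proof.* Work at top width $2N$. Let $\chi_a=\pm1$ record the half of $[k_m]$ that contains $a_m$. Replace each matrix source of range $m$ by
$$W_t=\sqrt{1-t}\,G+\sqrt t\,\operatorname{diag}(G_+,G_-),$$
where $G_\pm$ are independent Gaussian matrices with variance $1/N$ on the two halves. The entry $(a,a')$ of $W_t$ has variance $(1+t\chi_a\chi_{a'})/(2N)$. Replace the entries of $A_m$ by these same numbers. After unfolding, this is a bounded family at top width $N$, and we use its cutoff.

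At $t=0$ we have the system of top width $2N$. At $t=1$ no operator connects the halves, so $F$ is the average of two copies of the observable at top width $N$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E[\Theta F]=\sum_{a,a'}\frac{\chi_a\chi_{a'}}{2N}\,\mathbb E\,\Theta\Big[\frac{\partial F}{\partial(A_m)_{aa'}}+\frac12\sum_W\frac{\partial^2F}{\partial W_{aa'}^2}\Big].$$
The error is negligible times the integrable factor $t^{-1/2}+(1-t)^{-1/2}$. Expand the right side into marked trees. There are three kinds of terms.

1. One edge $A_m$ is marked. Removing it leaves two subtrees, with vectors $x,y$. The term is $\langle\chi\odot x\rangle\langle\chi\odot y\rangle$.

2. Two edges $W$ are marked. Removing them leaves two outer subtrees, with vectors $x,y$, and a middle subtree. The latter defines a matrix $H$ between its two attachment points. If these points receive the same index, the term is $\langle\chi\odot x\odot y\rangle\langle\chi\odot\operatorname{diag}H\rangle$. The second factor is the expectation of the tree $\langle\chi\odot g\odot Hg\rangle$ over a fresh vector source $g$ of level $m$.

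3. Two edges $W$ are marked, and the attachment points receive the indices $a$ and $a'$. The term is $(2N)^{-1}\langle\chi\odot x\odot H(\chi\odot y)\rangle$.

After unfolding, $\chi$ only contributes signs to the coefficients. Terms of the third kind thus have the required form.

The other terms are products $XY$ of two observables that change sign when the halves are swapped. The swap fixes the lower levels and preserves both $\Theta$ and the law of level $m$. So $\Theta X$ and $\Theta Y$ have mean zero given $\mathcal F_{m-1}$, and $\mathbb E[\Theta XY]$ is, up to a negligible error, their expected conditional covariance.

In the level-$m$ variables, apply the Gaussian identity
$$\operatorname{Cov}(\phi,\phi')=\int_0^1\mathbb E\big[\nabla\phi(\xi)\cdot\nabla\phi'(\rho\xi+\sqrt{1-\rho^2}\,\xi')\big]\,d\rho,$$
where $\xi'$ is an independent copy of $\xi$. The two evaluations together form one program, and each gradient is a combination of marked trees.

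Two vector marks $\langle x\odot\delta g\rangle$ and $\langle x'\odot\delta g\rangle$ contribute $N^{-1}\langle x\odot x'\rangle$. Two matrix marks $\langle x\odot\delta G\,y\rangle$ and $\langle x'\odot\delta G\,y'\rangle$ of range $j$ contribute
$$N^{-1}\langle x\odot x'\odot A_j(y\odot y')\rangle.$$
Both are $1/N$ times a tree. We have unfolded, differentiated and joined trees a bounded number of times, so the resulting family is bounded by Section C.1. ∎

Call a finite or infinite sequence $N_*,2N_*,4N_*,\dots$ of allowed top widths a *chain*. When $m=0$, all widths are allowed.

**Proposition C.3.** *For every $p\ge0$, $\varepsilon\in(0,1)$ and chain, there is a polynomial $\pi$ of degree at most $p$ with*
$$|e_F(N)-\pi(1/N)|\le CN^{\varepsilon-p-1}$$
*along the chain. The constant is uniform over bounded families, chains and lower widths.*

*Proof.* We induct on $p$. The case $p=-1$, with $\pi=0$, is Lemma C.1.

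For a given constant, the functions on the chain that satisfy the bound for some $\pi$ form a closed convex set. The bound is therefore preserved by averaging over $t$ and $\rho$. The case $p-1$ and Lemma C.2 give
$$e_F(N)-e_F(2N)=\pi_1(1/N)+O(N^{\varepsilon-p-1}),$$
where $\deg\pi_1\le p$ and $\pi_1(0)=0$. Write $\pi_1(x)=\pi_2(x)-\pi_2(x/2)$. The increments of $e_F(N)-\pi_2(1/N)$ are then $O(N^{\varepsilon-p-1})$ and sum geometrically. Take $\pi$ to be $\pi_2$ plus the last, or limiting, value of this difference. ∎

### C.4 Polynomial programs

Let $\Delta_r$ denote the left side of Theorem 2.3(ii) at level $r$.

**Lemma C.4.** *If all $\psi_i$ are polynomials, then $\mathbb Ef$ and $\Delta_r$ are exactly polynomials in $1/n_0,\dots,1/n_m$. Moreover, $\Delta_r$ is divisible by $1/n_r$.*

*Proof.* Expand $f$ into trees whose atoms are vector sources, and apply Wick's formula. Fix a pairing. Its constraints on the indices separate over the coordinates $l$.

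Form a graph $\Gamma_l$ from the tree by contracting the edges of range less than $l$, and making the identifications imposed by pairs of level at least $l$. Count paired edges once. The graph is connected. Let it have $c_l$ vertices and $e_l$ edges, and let $\beta_l=e_l-c_l+1\ge0$ be its cycle rank.

There are $k_l^{c_l}$ choices for the $l$-th coordinates, and the normalizations contribute $k_l^{-1-e_l}$. With $\beta_{m+1}=0$, the pairing therefore contributes
$$\prod_lk_l^{-\beta_l}=\prod_ln_l^{-(\beta_l-\beta_{l+1})}.$$

It remains to see that $\beta_l\ge\beta_{l+1}$ for $l<m$. Contract the $e_l-e_{l+1}$ edges of range $l$ in $\Gamma_l$. At least $c_l-(e_l-e_{l+1})$ vertices remain, and they form a quotient of the vertex set of $\Gamma_{l+1}$. Hence
$$c_l-(e_l-e_{l+1})\le c_{l+1},\tag7$$
which is the required inequality.

For the variance, let $f^{(r)}$ be the output after resampling the levels above $r$. Then $\Delta_r=\mathbb E[ff^{(r)}]-\mathbb E[ff^{(r-1)}]$. Each product is a sum of trees made of two parts joined by an edge $A_m$. The difference keeps the pairings in which the highest level of a pair linking the two parts is exactly $r$.

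If $r<m$, the parts share no vertex in $\Gamma_{r+1}$, but they do in the quotient above. So (7) is strict for $l=r$. If $r=m$, the joining edge lies on a cycle of $\Gamma_m$. In both cases $\beta_r-\beta_{r+1}\ge1$. ∎

### C.5 Completing the proof

**Identifying the coefficients.** Fix growth factors $\mathbf k=(k_1,\dots,k_m)$ and an odd number $o$. Unfold the program down to a single level. Along the infinite chain $n_0=o2^i$, Proposition C.3 gives a unique asymptotic expansion
$$e_f\sim\sum_rc_r(\mathbf k,o)\,n_0^{-r}.$$
Evaluating at the first few widths of the chain shows that each $c_r(\mathbf k,o)$ is bounded over bounded families. We claim that there are numbers $b_\alpha$ with
$$c_r(\mathbf k,o)=\sum_{|\alpha|=r}b_\alpha\prod_j(n_0/n_j)^{\alpha_j}\qquad\text{for all }\mathbf k,o.\tag8$$
The products in (8) are distinct monomials in $1/k_1,\dots,1/k_m$. So the $b_\alpha$ are unique, and are fixed linear combinations of finitely many values $c_r(\mathbf k,1)$. In particular, they are bounded.

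Property (8) passes to limits in the following sense. Suppose that a sequence of programs differ only in their nonlinearities, that these converge locally uniformly, and that the programs and their limit lie in one extended bounded family. At each fixed width, $e_f$ converges, since Lemma C.1 gives uniform integrability. The remainder bounds are uniform and expansions are unique, so the $c_r(\mathbf k,o)$ converge. Hence the $b_\alpha$ converge too.

Lemma C.4 gives (8) for polynomial programs. We reach any fixed program through three approximations.

1. Suppose the first $i$ nonlinearities are trigonometric polynomials and the rest are polynomials. Replace the $i$-th by its Taylor polynomials. Their derivatives are bounded by $C_\nu e^{C|u|}$, and all earlier lines are initial or can be designated clipped. Induction on $i$ gives (8) when all nonlinearities are trigonometric polynomials.

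2. A smooth compactly supported function is a locally uniform limit of trigonometric polynomials whose derivatives of each order are uniformly bounded. To see this, periodize with a growing period and take Fejér means.

3. A general $\psi$ is the limit of $\psi(u)\eta(u/R)$ as $R\to\infty$, where $\eta$ is a smooth bump equal to $1$ near $0$. These functions obey common polynomial bounds.

This proves (8). Apply the same approximations to both factors of $ff^{(r)}$ and $ff^{(r-1)}$ at once. By Lemma C.4, the coefficients of $\Delta_r$ with $\alpha_r=0$ vanish for every program.

**Unbounded growth factors.** We may assume $n_0\ge2$. Let $p=q+1$, and let $\ell_0,\dots,\ell_p$ be the Lagrange polynomials for the nodes $1,\frac12,\dots,2^{-p}$. They are bounded on $[0,1]$. Write $E(\mathbf k)$ for $\mathbb Ef$ at a given $n_0$. After enlarging $D$, Proposition C.3 on the chain starting at $n_{m-1}$ gives
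$$E(k_1,\dots,k_m)=\sum_{i=0}^p\ell_i(1/k_m)\,E(k_1,\dots,k_{m-1},2^i)+O(n_0^{-q-1}).$$
Each term on the right has a bounded last growth factor, so it unfolds to a program with one level fewer. Repeating the argument yields
$$E(\mathbf k)=\sum_{i_1,\dots,i_m=0}^p\ \prod_{l=1}^m\ell_{i_l}(1/k_l)\;E(2^{i_1},\dots,2^{i_m})+O(n_0^{-q-1}).$$

Only boundedly many growth factors remain. For them, Proposition C.3 and (8) give $E=\sum_{|\alpha|\le q}b_\alpha\mathbf n^{-\alpha}+O(n_0^{-q-1})$. This sum has degree at most $q$ in each $1/k_l$, so the interpolation reproduces it exactly. Powers of $f$ are outputs as well. This proves (i).

For (ii), apply (i) to the two products that define $\Delta_j$, with $q\ge D+1$. Every term of the difference is divisible by $1/n_j$, so $\Delta_j=(V_j+O(1/n_0))/n_j$. Since $\Delta_j\ge0$, we have $V_j\ge0$.

For (iii), write $f=\langle z\rangle$. If all sources have level $m$, then $|\nabla f|\le N^{-1/2}\|\mathsf Dz\|_{\rm op}$. Steps 1 and 5 of Lemma C.1 give the bound conditionally on $\Omega_3$, and the complement of $\Omega_3$ contributes a negligible amount. ∎
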